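# Hager–Zhang Conjugate Gradient Method for Set Optimization: Convergence without Lipschitz Continuity and Sharp Dependence on Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raushan, Ghosh and Peng proved that their Hager–Zhang method for set optimization satisfies $\liminf_k\|u_k\|=0$, where $u_k$ is the steepest descent direction. They assume a bounded level set, Lipschitz Jacobians and a lower bound on the objective. We show that boundedness of the iterates alone suffices, and we determine how smoothness governs the number of iterations needed to reach $\|u_k\|<\varepsilon$. For $\nu$-Hölder Jacobians this number is $O(\varepsilon^{-1-2/\nu})$. The bound is attained for every ordering cone in dimension $m\ge2$, and there the worst case remains of order $\varepsilon^{-3}$ even for $C^\infty$ data. For $m=1$, in contrast, $q+1$ bounded derivatives give $\varepsilon^{-2-1/q}$ up to logarithms, and no smaller exponent is valid for all cardinalities. A damping factor in the conjugate parameter extends the last bound to every cone.

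## 1 Introduction

In set optimization the value of the objective is a set, and decisions are ranked by comparing sets. Such problems arise, for instance, from vector optimization under uncertainty [1, 2]. Let $K\subset\mathbb R^m$ be a closed, convex, pointed and solid cone. Kuroiwa's lower set pre-order is defined by $U\preceq^\ell V\iff V\subseteq U+K$. We consider
$$
\preceq^\ell\text{-}\min_{x\in\mathbb R^n}F(x),\qquad F(x)=\{f^1(x),\dots,f^p(x)\},\tag{SOP}
$$
where each $f^i:\mathbb R^n\to\mathbb R^m$ is continuously differentiable.

The Hager–Zhang (HZ) conjugate gradient method was introduced for scalar problems in [3]. Its convergence proof follows Gilbert and Nocedal [4]: if the gradients stay away from zero, then the search directions turn slowly, and in a bounded level set this leads to a contradiction. Lucambio Pérez and Prudente [5] carried conjugate gradient methods over to vector optimization, and HZ versions followed in [6, 7].

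For (SOP), Bouza, Quintana and Tammer [2] developed a steepest descent method, and conjugate gradient methods appeared in [8, 9]. The work closest to this paper is that of Raushan, Ghosh and Peng [10]. Their main result [10, Theorem 4.3] states that an HZ method for (SOP) satisfies $\liminf_k\|u_k\|=0$ under three assumptions:

- **(A1)** The level set $\mathcal L=\{x:F(x)\preceq^\ell F(x_0)\}$ is bounded.
- **(A2)** The Jacobians are Lipschitz continuous on a neighbourhood of $\mathcal L$.
- **(A3)** Every $\preceq^\ell$-nonincreasing sequence in $F(\mathcal L)$ has a bounded set as a lower bound.

No rate is given there. A rate $O(1/\sqrt k)$ is known for proximal gradient methods for (SOP) [11]. Complexity bounds for nonconvex conjugate gradient methods have been obtained by adding restarts [12, 13], or by regularizing the parameter so that the search direction stays comparable with the steepest descent direction [14]. Convergence without a Lipschitz condition is known for the modified methods of [14, 15]. For the vector Fletcher–Reeves and Dai–Yuan methods, [16] avoids (A1) by controlling the directions through the decrease of the objective, but keeps a Lipschitz condition.

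We study the method of [10] as it stands. Theorem 4.3 removes (A2) and (A3) from its convergence theorem. It also shows that, under (A2) and (A3) alone, the method can fail only by escaping to infinity in a fixed asymptotic direction, which does happen (Example 5.1). For bounded level sets we obtain the following iteration bounds.

| Data | Upper bound | Lower bound |
|---|---|---|
| $\nu$-Hölder Jacobians | $\varepsilon^{-1-2/\nu}$ | the same, for all $m\ge2$, $K$, $p$ |
| $C^\infty$, $m\ge2$ | $\varepsilon^{-3}$ | the same, for all $K$, $p$ |
| $C^{q+1}$, $q\ge2$, $m=1$ | $\varepsilon^{-2-1/q}$ up to logarithms | $\varepsilon^{-2-1/q+6/(p+2)}$ for even $p\ge2q+6$ |

Higher smoothness therefore lowers the worst-case exponent exactly when $m=1$. In the lower bounds, the dimension $n$ grows with $1/\varepsilon$, and the steps are chosen among those satisfying the strong Wolfe conditions.

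The slow turning of the directions is the idea of [4]. We strengthen its square-summability estimate to a bound on the total turning, and hence on the length of the path. Building hard examples by interpolating a prescribed run is a standard technique; see [17, 18].

Section 2 fixes notation and Section 3 recalls the method. Section 4 contains the upper bounds and Section 5 the examples. Section 6 concludes.

## 2 Preliminaries and terminologies

We write $[p]=\{1,\dots,p\}$, and $\|\cdot\|$ is the Euclidean norm. For $M\in\mathbb R^{n\times m}$, such as $\nabla f^i(x)$, let $|M|=\max_{\|d\|\le1}\|M^\top d\|_\infty$. This is the largest norm of a column of $M$, denoted $\|\cdot\|_{2,\infty}$ in [10].

Fix $e\in\operatorname{int}K$. The compact set $C=\{w\in K^*:w^\top e=1\}$ generates the dual cone $K^*$. The Drummond–Svaiter functional [19]
$$\phi(y)=\max_{w\in C}w^\top y$$
is sublinear and $K$-monotone, and $\phi(y+te)=\phi(y)+t$.

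We scale $e$ so that $\|w\|_1\le1$ on $C$. This holds for $K=\mathbb R^m_+$ with $e=(1,\dots,1)^\top$, and it can always be arranged by enlarging $e$. It gives
$$
|\phi(M^\top d)-\phi(M'^\top d)|\le|M-M'|\,\|d\|,\tag{1}
$$
on which the analysis of [10] also rests. For $m=1$ we take $K=\mathbb R_+$ and $e=1$.

Following [2], the partition set $P_x$ consists of the sets $A\subseteq[p]$ obtained by choosing, for each minimal element $y$ of $F(x)$, one index $i$ with $f^i(x)=y$. Every element of $F(x)$ is dominated by a minimal one, so
$$
\mathcal J(x):=\min_{i\in[p]}\phi(f^i(x))=\min_{i\in A}\phi(f^i(x))\qquad\text{for all }A\in P_x .
$$

We need two elementary lemmas.

**Lemma 2.1** ([4, 6]). *If $r,r'$ are unit vectors and $t\ge0$, then $\|r-r'\|\le2\|r-tr'\|$.*

For $\varepsilon>0$ and a piecewise $C^1$ curve $Z$ in a Euclidean space, define the *relative variation* on an interval $J$ by
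$$
V(Z,J)=\int_J\frac{\|Z'(t)\|}{\varepsilon+\|Z(t)\|}\,dt .
$$
Jumps of $Z$ do not contribute to this integral.

**Lemma 2.2.** *Let $0<\theta\le\frac12$, and let $J$ be a left-closed interval of length at most $1$. Let $Z$ be right-continuous and piecewise $C^1$ on $J$, with finitely many jumps satisfying*
$$\|Z(t_i)-Z(t_i-)\|\le\gamma_i\|Z(t_i-)\|,\qquad \sum_i\gamma_i\le\theta/4 .$$

1. *$J$ splits into at most $1+4V(Z,J)/\theta$ left-closed intervals, on each of which $\|Z(t)-Z(a)\|\le\theta(\varepsilon+\|Z(a)\|)$, where $a$ is the left endpoint.*
2. *If $\|Z'-b\|\le\|b\|/2$ on $J$ for some vector $b$, then $V(Z,J)\le c_0\log(2+\|b\|/\varepsilon)$ with an absolute constant $c_0$.*
3. *If $Z$ is continuous on $[s,t]$ and $\|Z(t)-Z(s)\|\ge\kappa(\varepsilon+\|Z(t)\|)$ with $0<\kappa\le1$, then $V(Z,[s,t])\ge\kappa/2$.*

*Proof.* (1) Cut $J$ into pieces of relative variation at most $\theta/4$. On one piece put $R=\varepsilon+\|Z(a)\|$ and $M=\sup_t\|Z(t)-Z(a)\|$. The derivative and the jumps each contribute at most $\frac\theta4(R+M)$ to $M$. Hence $M\le\theta R$.

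(2) For $s<t$ let $M=\sup_{[s,t]}\|Z\|$. The jumps in $(s,t]$ have total size at most $M/8$. Therefore
$$
M\le\|Z(s)\|+\tfrac32\|b\|(t-s)+\tfrac M8,\qquad
\tfrac12\|b\|(t-s)\le\|Z(s)\|+\|Z(t)\|+\tfrac M8 .
$$
Eliminating $M$ gives $\|b\|(t-s)\le4(\|Z(s)\|+\|Z(t)\|)$. Choose $t_*$ with $\|Z(t_*)\|\le\varepsilon+\inf_J\|Z\|$. Then
$$\varepsilon+\|Z(t)\|\ge\max\{\varepsilon,\ \|b\|\,|t-t_*|/8\}.$$
Since $\|Z'\|\le\frac32\|b\|$, integration gives the claim.

(3) Put $R=\varepsilon+\|Z(t)\|$ and $M=\sup_{[s,t]}\|Z-Z(t)\|$, so that $M\ge\kappa R$. Then $V(Z,[s,t])\ge M/(R+M)\ge\kappa/2$. ∎

## 3 Wolfe line searches and Hager–Zhang method

At the iterate $x_k$, let $(A_k,u_k)$ minimize
$$
\max_{i\in A}\phi(\nabla f^i(x_k)^\top u)+\tfrac12\|u\|^2\quad\text{over }(A,u)\in P_{x_k}\times\mathbb R^n.\tag{2}
$$
The point $x_k$ is stationary exactly when $u_k=0$ [2, 8]. Put
$$\mathcal D_k(x,d)=\max_{i\in A_k}\phi(\nabla f^i(x)^\top d).$$
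The objective in (2) is minimal along the ray $tu_k$ at $t=1$, so
$$
\mathcal D_k(x_k,u_k)=-\|u_k\|^2.\tag{3}
$$

Let $0<\rho<\sigma<1$, and let $d_k$ satisfy $h_k:=-\mathcal D_k(x_k,d_k)>0$. The standard Wolfe conditions for $x_{k+1}=x_k+\alpha_kd_k$ are
$$
F(x_{k+1})\preceq^\ell\{f^i(x_k)-\rho\alpha_kh_ke\}_{i\in A_k},\qquad
\mathcal D_k(x_{k+1},d_k)\ge-\sigma h_k.\tag{4}
$$
The strong conditions also require $\mathcal D_k(x_{k+1},d_k)\le\sigma h_k$. The first condition in (4) keeps the iterates in $\mathcal L$ and implies
$$
\mathcal J(x_{k+1})\le\mathcal J(x_k)-\rho\alpha_kh_k.\tag{5}
$$

For $k\ge1$, let $i_k\in A_k$ attain the maximum in $\mathcal D_k(x_{k-1},u_k)$, and set
$$
\begin{aligned}
&Y_k=|\nabla f^{i_k}(x_k)-\nabla f^{i_k}(x_{k-1})|, &&\mathcal H_1=\mathcal D_k(x_{k-1},u_k)-\mathcal D_k(x_k,u_k),\\
&\mathcal H_2=\mathcal D_{k-1}(x_k,d_{k-1}), &&\bar{\mathcal H}_2=\mathcal D_k(x_k,d_{k-1}),\qquad H=\mathcal H_2+h_{k-1}.
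\end{aligned}
$$
The parameter of [10] is
$$
\beta_k^{\rm HZ}=\frac{\mathcal H_1}{H}-\mu\,\frac{\max\{\mathcal H_2,\bar{\mathcal H}_2\}\,Y_k^2}{H^2}.\tag{6}
$$
It is used there with $\mu>\frac12$. We allow any $\mu>\frac14$, the range known in the scalar case [20].

**Algorithm 1** ([10]). Choose $x_0$ and a tolerance $\varepsilon$. For $k=0,1,\dots$:

1. Compute $(A_k,u_k)$ from (2), and stop if $\|u_k\|<\varepsilon$.
2. Set $d_0=u_0$. For $k\ge1$ set $d_k=u_k+\beta_kd_{k-1}$, where $\beta_k=\max\{0,\beta_k^{\rm HZ}\}$.
3. Choose $\alpha_k>0$ satisfying (4), and set $x_{k+1}=x_k+\alpha_kd_k$.

In asymptotic statements, the algorithm stops only when $u_k=0$.

The *damped variant* uses instead
$$\beta_k=\varrho_k^2\max\{0,\beta_k^{\rm HZ}\},\qquad \varrho_k=\frac{\|u_k\|}{|\nabla f^{i_k}(x_k)|}.$$
By (1) and (3), $\varrho_k\le1$. For $m=1$ we have $\varrho_k=1$, so the variant is Algorithm 1 itself. Setting $\varrho_k=1$ for Algorithm 1 lets us treat both methods together.

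**Well-definedness.** Theorem 4.1 below gives $H>0$ and $h_k>0$. Wolfe steps exist whenever $\mathcal J$ is bounded below on $\mathcal L$, in particular under (A1), by the argument of [16, Proposition 2.3]. Indeed, as long as $\mathcal D_k(x_k+td_k,d_k)\le-\sigma h_k$, every $w^\top f^i$ with $w\in C$ and $i\in A_k$ decreases at rate at least $\sigma h_k$. The first condition in (4) then holds. By (5) this cannot continue for all $t$, and the first $t$ at which equality occurs is a strong Wolfe step.

## 4 Convergence analysis

Unless stated otherwise, the results of this section hold for Algorithm 1 and for its damped variant. Put
$$
c=1-\frac1{4\mu},\qquad c_1=\frac{\max\{1,\mu\sigma/(1-\sigma)\}}{(1-\sigma)c},\qquad\eta=\frac1{8c_1},
$$
$$
z_k=\frac{\varrho_kY_k}{\|u_k\|},\qquad b_k=c_1(z_k+z_k^2).
$$
We begin with descent. The argument is that of [3, 10], sharpened by (3).

**Theorem 4.1.** *At every nonstationary iterate, $h_k\ge c\|u_k\|^2$. For $k\ge1$ we also have $\beta_k\le b_k\|u_k\|^2/\|u_{k-1}\|^2$.*

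*Proof.* The case $k=0$ is (3). Assume the first claim for $k-1$. By (4),
$$H\ge(1-\sigma)h_{k-1}\ge(1-\sigma)c\|u_{k-1}\|^2,\qquad -\mathcal H_2/H\le\sigma/(1-\sigma).$$
By (1) and the choice of $i_k$, $\mathcal H_1\le Y_k\|u_k\|$. Inserting these bounds into (6) and using $\varrho_k\le1$ gives the estimate for $\beta_k$.

Sublinearity gives $h_k\ge\|u_k\|^2-\beta_k\bar{\mathcal H}_2$. If $\beta_k\bar{\mathcal H}_2>0$, put $t=Y_k\bar{\mathcal H}_2/H$. Then
$$\beta_k\bar{\mathcal H}_2\le\|u_k\|t-\mu t^2\le\|u_k\|^2/(4\mu).\qquad∎$$

An *$\varepsilon$-run* is a sequence of iterates $x_0,\dots,x_N$ with $\|u_k\|\ge\varepsilon$ for all $k\le N$. Let $D$ and $\Delta$ be upper bounds for $\max_k\|x_k-x_0\|$ and $\mathcal J(x_0)-\mathcal J(x_N)$, respectively. Define
$$
r_k=\frac{d_k}{\|d_k\|},\qquad\lambda_k=\|x_{k+1}-x_k\|,\qquad
\tau_k=\min\Big\{1,\frac{\|u_k\|^2}{\varepsilon\|d_k\|}\Big\},
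$$
and $\Gamma_k=\max_i|\nabla f^i(x_{k+1})-\nabla f^i(x_k)|$. Note that $\tau_0=1$.

Call step $k<N$ *steep* if $\tau_k>\frac14$, *rough* if $z_{k+1}>\eta$, and *quiet* if it is neither. The next lemma takes the place of the Zoutendijk condition.

**Lemma 4.1.** *Every $\varepsilon$-run has the following properties.*

1. $\sum_{k<N}\tau_k\lambda_k\le E:=\Delta/(\rho c\varepsilon)$.
2. $\|r_k-r_{k-1}\|\le2\tau_k$ *for $k\ge1$.*
3. *If step $k$ is quiet, then $\tau_{k+1}\ge2\tau_k$. Otherwise $\Gamma_k>\eta\varepsilon$.*
4. $N\le\sum_{k\text{ not quiet}}\log_2(2+2b_{k+1})$.

*Proof.* By Theorem 4.1, $\tau_k\lambda_k\le\alpha_kh_k/(c\varepsilon)$, so (5) gives part 1. Lemma 2.1 gives $\|r_k-r_{k-1}\|\le2\min\{1,\|u_k\|/\|d_k\|\}$, which implies part 2.

The triangle inequality for $d_{k+1}$ and Theorem 4.1 give
$$
\frac1{\tau_{k+1}}\le1+\frac{b_{k+1}}{\tau_k}.\tag{7}
$$
At a quiet step $b_{k+1}\le\frac14$ and $\tau_k\le\frac14$, so $\tau_{k+1}\ge2\tau_k$. At a rough step $\Gamma_k\ge Y_{k+1}>\eta\varepsilon$. At a steep step, (1) and (4) give
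$$\Gamma_k\ge(1-\sigma)h_k/\|d_k\|\ge(1-\sigma)c\,\varepsilon\tau_k>\eta\varepsilon .$$
This proves part 3.

By (7), any step lowers $\log_2\tau_k$ by at most $\log_2(1+b_{k+1})$. A quiet step raises it by at least $1$. Since $\tau_N\le\tau_0$, the number of quiet steps is at most $\sum_{k\text{ not quiet}}\log_2(1+b_{k+1})$. Adding the number of the other steps gives part 4. ∎

**Theorem 4.2.** *Suppose that an $\varepsilon$-run satisfies, for some $\delta>0$,*
$$
\Gamma_k\le\frac{\eta\varepsilon}2\Big(1+\frac{\lambda_k}\delta\Big)\qquad(k<N).\tag{8}
$$
*Then its length $S_N=\sum_{k<N}\lambda_k$ and the numbers $\tau_k$ satisfy*
$$
\sum_{k=1}^{N-1}\tau_k\le\frac{2E}\delta,\qquad\frac{\delta N}2\le S_N\le D\Big(1+\frac{4E}\delta\Big).\tag{9}
$$
*In particular,*
$$
N\le\frac{2D}\delta\Big(1+\frac{4\Delta}{\rho c\,\varepsilon\delta}\Big).\tag{10}
$$
*If the Jacobians are $\nu$-Hölder on $\mathcal L$ with constant $L$ and $0<\nu\le1$, one may take $\delta=(\eta\varepsilon/(2L))^{1/\nu}$. Under (A1) this gives $N=O(\varepsilon^{-1-2/\nu})$.*

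*Proof.* By Lemma 4.1(3) and (8), every step that is not quiet has $\lambda_k>\delta$. The sum of $\tau_k$ over these steps is therefore at most $E/\delta$.

Along a maximal string of quiet steps, $\tau_k$ at least doubles at each step. Its sum over the string is thus at most $\tau_{k'}$, where $k'$ is the next index. Either step $k'$ is not quiet or $k'=N$. Hence $\sum_{k<N}\tau_k\le2E/\delta+1$, and subtracting $\tau_0=1$ gives the first inequality in (9).

Summation by parts gives
$$
S_N=\sum_{k<N}r_k^\top(x_{k+1}-x_k)=r_{N-1}^\top(x_N-x_0)-\sum_{k=1}^{N-1}(r_k-r_{k-1})^\top(x_k-x_0).
$$
With Lemma 4.1(2), this yields the upper bound for $S_N$.

For a step that is not quiet, put $t=\lambda_k/\delta>1$. Then $z_{k+1}\le\Gamma_k/\varepsilon\le\eta t$, so $b_{k+1}\le t^2/4$. Since $\log_2(2+t^2/2)\le2t$, Lemma 4.1(4) gives $N\le2S_N/\delta$.

The Hölder statement follows from $L\lambda^\nu\le L\delta^\nu(1+\lambda/\delta)$. ∎

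The bound (10) contains none of $n$, $m$ and $p$. It gives global convergence under weaker hypotheses than those of [10].

**Theorem 4.3.** *Let $\{x_k\}$ be an infinite sequence of iterates.*

1. *If $\{x_k\}$ is bounded, in particular if (A1) holds, then $\liminf_k\|u_k\|=0$.*
2. *Suppose that $\{\mathcal J(x_k)\}$ is bounded below, and that the Jacobians are Hölder on $\mathcal L$ or uniformly continuous on $\operatorname{conv}\{x_k\}$. (This holds under (A2) and (A3).) If $\liminf_k\|u_k\|>0$, then $\liminf_k\|x_k\|/k>0$ and $x_k/\|x_k\|$ converges.*

*Proof.* We start with part 2. Put $\varepsilon=\inf_k\|u_k\|>0$. In the uniformly continuous case, choose $\delta$ so that each Jacobian changes by at most $\eta\varepsilon/2$ over distances at most $\delta$. Subdividing the segment $[x_k,x_{k+1}]$ gives (8). In the Hölder case (8) was verified above.

Take $\Delta=\mathcal J(x_0)-\inf_k\mathcal J(x_k)$. By (9), $\sum_k\tau_k<\infty$, so $r_k$ converges to a unit vector $r$. Also $S_N\ge\delta N/2\to\infty$. Hence the weighted average $(x_N-x_0)/S_N$ of the vectors $r_k$ tends to $r$, which proves part 2.

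If $\{x_k\}$ is bounded, the hypotheses of part 2 hold by compactness and $\|x_k\|/k\to0$. This proves part 1. ∎

We turn to smoother data. For the rest of this section, fix an integer $q\ge2$ and an $\varepsilon$-run of the *damped variant* with $\varepsilon\le\frac13$. We assume:

- **(B)** The $f^i$ are $C^{q+1}$, and their derivatives of orders $1,\dots,q+1$ have operator norm at most $L$ on the ball of radius $D+1$ about $x_0$.

The symbol $\lesssim$ hides constants depending only on $L,D,\Delta,m,p,q,\rho,\sigma,\mu$. Put $\delta_q=\varepsilon^{1/q}$ and $\Lambda=\log(1/\varepsilon)$.

Regard $g^i=\nabla f^i$ as a vector in $\mathbb R^{nm}$, and give a rough step $k$ the *label* $i=i_{k+1}$. For such a step, $Y_{k+1}>\eta|\nabla f^i(x_{k+1})|$ and $|\nabla f^i(x_{k+1})|\ge\varepsilon$. Therefore
$$
\|g^i(x_{k+1})-g^i(x_k)\|\ge\eta'\big(\varepsilon+\|g^i(x_{k+1})\|\big),\qquad\eta'=\frac{\eta}{2\sqrt m}.\tag{11}
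$$
Given $\gamma>0$, a *block* is a string of consecutive steps, none of them steep, with $\sum\lambda_k\le\delta_q$ and $\sum\tau_k\lambda_k\le\gamma\varepsilon$.

**Lemma 4.2.** *If $\gamma$ is a sufficiently small constant, every block contains $\lesssim\Lambda^{p(q-1)}$ rough steps.*

*Proof.* Let $I\neq\emptyset$ be the set of labels occurring in the block, and let $g=(g^i)_{i\in I}$. We shall delete $\lesssim\Lambda^{q-1}$ steps and split the remainder into $\lesssim\Lambda^{q-1}$ blocks with fewer labels. A block without labels has no rough steps, so the lemma follows by induction on $|I|$.

*Step 1: moving the corners of the path.* Parametrize the polygonal path of the block as $x(t)$, $0\le t\le T\le1$, with speed $\delta_q$. Let step $k$ occupy $[t_k,t_{k+1}]$.

Define an auxiliary path by $\xi(0)=x(0)$ and $\xi'=\delta_qv$, where $v$ is right-continuous and piecewise constant. Initially $v$ is the direction of the first step. In each rough step $k$ it is switched to $r_k$ at one time $t_k^*$, chosen below.

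During any step $k$, $v$ equals $r_{k'}$ for some $k'\le k$ such that all steps strictly between $k'$ and $k$ are quiet. By Lemma 4.1(2) and (3), $\|v-r_k\|\le4\tau_k$. Hence $\|\xi-x\|\le4\gamma\varepsilon$, whatever the switching times are. For small $\gamma$, the path $\xi$ stays in the ball of (B), and
$$
\|g(\xi(t))-g(x(t))\|\le\eta'\varepsilon/4.\tag{12}
$$

Choose the switching times successively. If the switch in a rough step $k$ were postponed to $t_{k+1}$, then $g\circ\xi$ would change by at least $\eta'\varepsilon/2$ over the step, by (11) and (12). The mean value inequality therefore provides $t_k^*\in(t_k,t_{k+1})$ with
$$
\|(g\circ\xi)'(t_k^*-)\|\ge\frac{\eta'\varepsilon\delta_q}{2\lambda_k}.\tag{13}
$$
We switch at this time.

*Step 2: variation of the derivatives.* For $1\le j\le q$ put
$$\zeta_j=\delta_q^j\,\nabla^jg(\xi)[v,\dots,v],\qquad Z_j=(\zeta_1,\dots,\zeta_j).$$
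Between switches, $(g\circ\xi)'=\zeta_1$ and $\zeta_j'=\zeta_{j+1}$ for $j<q$. Moreover $\|\zeta_j\|\lesssim1$ and $\|\zeta_q\|\lesssim\varepsilon$.

By (13), the jump of $Z_j$ at $t_k^*$ has norm
$$\lesssim\delta_q\tau_k\lesssim\frac{\tau_k\lambda_k}{\varepsilon}\,\|\zeta_1(t_k^*-)\|.$$
For small $\gamma$, Lemma 2.2 thus applies to $Z_1,\dots,Z_{q-1}$ with $\theta=1/(6\sqrt p)$. Write $V_j=V(Z_j,[0,T])$. We have $V_{q-1}\lesssim1$, because $\|Z_{q-1}'\|\le\|Z_{q-1}\|+\|\zeta_q\|$.

Let $1\le j<q-1$, and split $[0,T]$ by Lemma 2.2(1) applied to $Z_{j+1}$. On a piece with left endpoint $a$, put
$$R=\varepsilon+\|Z_{j+1}(a)\|,\qquad b=(\zeta_2,\dots,\zeta_{j+1})(a).$$
Then $\|Z_j'-b\|\le\theta R$ on the piece. There are two cases.

- If $\|b\|\ge2\theta R$, the piece contributes $\lesssim\Lambda$ to $V_j$, by Lemma 2.2(2).
- Otherwise $\|Z_j'\|\le3\theta R\le R/2$, while $\varepsilon+\|\zeta_1\|\ge R-\|b\|-\theta R\ge R/2$. The piece contributes at most $1$.

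Consequently $V_j\lesssim\Lambda(1+V_{j+1})$, and so $V_1\lesssim\Lambda^{q-2}$.

*Step 3: removing a label.* Apply Lemma 2.2(1) to $\zeta_1$. This gives $\lesssim\Lambda^{q-2}$ pieces. On each piece $J$, with left endpoint $a$, there is an $i\in I$ with $V(g^i\circ\xi,J)\lesssim\Lambda$.

Indeed, if $\|\zeta_1(a)\|\le\varepsilon$, then $\|\zeta_1\|\le2\varepsilon$ on $J$ and any $i$ will do. Otherwise the component of $\zeta_1(a)$ belonging to some $g^i$ has norm at least
$$\|\zeta_1(a)\|/\sqrt p\ge2\theta(\varepsilon+\|\zeta_1(a)\|),$$
and Lemma 2.2(2) applies to $g^i\circ\xi$.

By (11), (12) and Lemma 2.2(3) with $\kappa=\eta'/4$, each step with label $i$ lying in the closure of $J$ contributes at least $\eta'/8$ to $V(g^i\circ\xi,J)$. There are thus $\lesssim\Lambda$ such steps. Delete them for every $J$, and delete every step that has an endpoint of a piece in its interior. Cutting at the deleted steps and at the endpoints leaves $\lesssim\Lambda^{q-1}$ blocks, each missing a label of $I$. ∎

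**Theorem 4.4.** *Under (B), every $\varepsilon$-run of the damped variant with $\varepsilon\le\frac13$ satisfies*
$$
N\lesssim\varepsilon^{-2-1/q}\,\big(\log(1/\varepsilon)\big)^{1+p(q-1)},
$$
*with a constant independent of $n$. In particular, this bound holds for Algorithm 1 when $m=1$.*

*Proof.* Condition (8) holds with $\delta$ a constant multiple of $\varepsilon$. Hence $S_N\lesssim\varepsilon^{-2}$, and there are at most $4E/\delta\lesssim\varepsilon^{-2}$ steep steps.

Set aside the steep steps and the steps with $\lambda_k>\delta_q/2$ or $\tau_k\lambda_k>\gamma\varepsilon/2$. Split the others greedily into blocks. Each block ends at a step set aside, ends the run, or uses more than half of one of its two budgets. The number of blocks and of steps set aside is therefore
$$\lesssim\varepsilon^{-2}+S_N/\delta_q+E/\varepsilon\lesssim\varepsilon^{-2-1/q}.$$
By Lemma 4.2, $\lesssim\varepsilon^{-2-1/q}\Lambda^{p(q-1)}$ steps are not quiet. Since $z_k\lesssim1/\varepsilon$, Lemma 4.1(4) completes the proof. ∎

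## 5 Worst-case examples

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac18]$ and to $0$ on $[\frac15,\infty)$. Put $\chi(x)=\chi_0(\|x\|)$. The derivatives of $\chi$ have bounds independent of the dimension. The parameters $\rho,\sigma,\mu$ are arbitrary in their ranges.

The first example shows that the escape described in Theorem 4.3(2) occurs. Thus (A1) cannot simply be deleted.

**Example 5.1.** Let $n=2$ and $m=p=1$. Set $u_0=d_0=(1,0)^\top$. Let $u_{k+1}$ be a unit vector orthogonal to $d_k$ with $u_{k+1}^\top u_k\le0$, and put
$$d_{k+1}=u_{k+1}+(1-u_{k+1}^\top u_k)\,d_k .$$
Then $u_k^\top d_k=1$. Write $\|d_k\|^{-1}=\sin\vartheta_k$ with $0<\vartheta_k\le\pi/2$. We get $u_{k+1}^\top u_k=-\cos\vartheta_k$ and $\tan\vartheta_{k+1}=\sin\vartheta_k/(1+\cos\vartheta_k)$. Hence $\vartheta_k=\pi/2^{k+1}$.

For $k\ge1$, $\vartheta_k$ is the angle between $d_{k-1}$ and $d_k$. All directions thus lie within $\pi/4$ of $d_1$. With $\alpha_k=\sin\vartheta_k$, the steps have length $1$ and the iterates are at least $1/\sqrt2$ apart. The function
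$$
f(x)=\sum_k\chi(x-x_k)\Big(\sum_{l\ge k}\alpha_l-u_k^\top(x-x_k)\Big)
$$
is bounded, as is each of its derivatives. We have $h_k=1$, $\mathcal H_2=\bar{\mathcal H}_2=0$ and $f(x_k)-f(x_{k+1})=\alpha_k$. So this is a run of Algorithm 1 satisfying (A2) and (A3), with $\|u_k\|=1$ for all $k$.

In the next two theorems, asymptotic notation refers to $\varepsilon\to0$. It is uniform in the dimension and in the iteration index.

**Theorem 5.1.** *Let $m\ge2$, let $K,e,p$ be arbitrary, and let $0<\nu\le1$. For every small $\varepsilon$ there is an instance of (SOP) on which Algorithm 1 has an $\varepsilon$-run with strong Wolfe steps and*
$$N\ge\varepsilon^{-1-2/\nu}.$$
*The diameter of $\mathcal L$, the supremum norms of the $f^i$ and the $\nu$-Hölder constants of their Jacobians are bounded independently of $\varepsilon$. For $\nu=1$, the $f^i$ are $C^\infty$ and their derivatives of each order are also bounded independently of $\varepsilon$.*

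*Proof.* We take all $f^i$ equal to one function $f$. The iterates will follow a long curve on the unit sphere. Two extra variables, in which the iterates never move, will set $\beta_k$ through $Y_k$. Put
$$\delta=\varepsilon^{1/\nu},\qquad T=1/(\varepsilon\delta),\qquad P=\lceil1/\nu\rceil,\qquad N=P+\lfloor T/\delta\rfloor .$$

*Step 1: the curve.* Take an integer $M\ge(T+4)^2$, and let
$$
\gamma(t)=\big(\cos(t/\sqrt M),\ \sin(t/\sqrt M)\big)^{\otimes M}.
$$
Then $\gamma(s)^\top\gamma(t)=\kappa(s-t)$, where $\kappa(t)=\cos^M(t/\sqrt M)$. This is the characteristic function of a normalized sum of $M$ independent signs. Hence $\|\gamma^{(j)}\|^2$, the $2j$-th moment of that sum, lies between $1$ and $(2j-1)!!$. In particular $\|\gamma\|=\|\gamma'\|=1$.

Let $J=[-2,T+2]$. Since $\kappa(t)\le\exp(-t^2/2)$ for $|t|\le\sqrt M$,
$$
\|\gamma(s)-\gamma(t)\|\ge\tfrac12\min\{1,|s-t|\}\qquad(s,t\in J).\tag{14}
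$$
Define
$$
W(x)=\int_J\chi(x-\gamma(s))\,ds,\qquad
t(x)=\frac1{W(x)}\int_Js\,\chi(x-\gamma(s))\,ds,\qquad
\Xi=1-\chi_0\circ W,
$$
where $t(x)$ is used only when $W(x)>0$.

By (14), for each $x$ the integrands are supported in an interval of length less than $1$. So $W$ and $\Xi$ have uniformly bounded derivatives of each order. Subtracting a point of that interval from $s$ shows the same for the derivatives of $t(x)$ of positive order on $\{W\ge\frac18\}$. This set contains the support of $\Xi$ and lies in the ball of radius $\frac65$.

For $s\in[0,T]$ we have $W(\gamma(s))\ge\frac14$, so $\Xi=1$ near $\gamma(s)$. Since $\kappa$ is even, $t(\gamma(s))=s$.

*Step 2: the intended run.* Let $r(t)$ be the unit vector along $\gamma(t+\delta)-\gamma(t)$. The angle $\vartheta$ between $r(t-\delta)$ and $r(t)$ does not depend on $t$, and Taylor's formula gives $\vartheta\asymp\delta$.

Put $\vartheta_k=\vartheta^{\min\{k,P\}/P}$, so that $\vartheta_0=1$. Set $r_k=r((k-P)\delta)$ for $k\ge P-1$. Choose the remaining unit vectors $r_{P-2},\dots,r_0$ so that the angle between $r_{k-1}$ and $r_k$ is $\vartheta_k$ for every $k\ge1$. Let
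$$
x_k=\gamma((k-P)\delta)\quad(P\le k\le N),\qquad x_k=x_{k+1}-3r_k\quad(0\le k<P).
$$
For small $\varepsilon$, the points $x_0,\dots,x_P$ are at least $\frac52$ apart. Hence $\frac32\le\|x_k\|\le3P+1$ for $k<P$.

Set $d_k=(2\varepsilon/\vartheta_k)r_k$ and $u_0=d_0$. For $k\ge1$ set
$$
u_k=\frac{2\varepsilon}{\vartheta_k}(r_k-s_kr_{k-1}),\qquad s_k=\frac{\cos\vartheta_k-\sigma}{1-\sigma\cos\vartheta_k}.
$$
Then $d_k=u_k+s_kB_kd_{k-1}$, where $B_k=\vartheta_{k-1}/\vartheta_k$. Write $\pi_k=u_k^\top r_k$. Direct computation gives, for $k\ge1$,
$$
u_k^\top r_{k-1}=\sigma\pi_k,\qquad\|u_k\|\sim2\varepsilon,\qquad
\pi_k\sim\frac{2\varepsilon\vartheta_k}{1-\sigma},\qquad
1-s_k\sim\frac{(1+\sigma)\vartheta_k^2}{2(1-\sigma)}.\tag{15}
$$
Thus $\pi_k$ is nonincreasing from $\pi_0=2\varepsilon$, and it is constant for $k\ge P$.

For $k\ge P$ we have $u_k=U((k-P)\delta)$, where
$$U(t)=\frac{2\varepsilon}\vartheta\big(r(t)-s_Pr(t-\delta)\big).$$
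The function $U$ and each of its derivatives are $O(\varepsilon)$. Since $\kappa$ is even, $r(t)^\top\gamma'(t)=r(t-\delta)^\top\gamma'(t)$, and this number is a constant $1+o(1)$. So $b:=U(t)^\top\gamma'(t)$ is constant, and by (15),
$$
b\sim\tfrac{1+\sigma}2\,\pi_P\asymp\varepsilon\delta.\tag{16}
$$

*Step 3: the objective.* Define
$$
\Phi(x)=-\Xi(x)\Big[1+P+b\,t(x)+U(t(x))^\top\big(x-\gamma(t(x))\big)\Big]
-\sum_{k<P}\chi(x-x_k)\big[1+k+u_k^\top(x-x_k)\big].
$$
The terms have disjoint supports. As $bT=O(1)$, $\Phi$ and its derivatives of each order are uniformly bounded. On the curve, the terms of $\nabla\Phi$ containing $\nabla t$ cancel by the definition of $b$. Hence $\nabla\Phi(x_k)=-u_k$ for all $k\le N$.

For $y\in\mathbb R^2$ let
$$
\Psi(x,y)=\frac R\omega\,\Xi(x)\big[\cos(\omega t(x))\sin(\omega y_1)+\sin(\omega t(x))\sin(\omega y_2)\big]
+\sum_{k<P}\chi(x-x_k)\,\psi_k^\top\binom{\sin y_1}{\sin y_2}.
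$$
Here $\omega=1$ if $\nu=1$, and $\omega=1/\delta$ otherwise. The number $R$ and the vectors $\psi_0,\dots,\psi_{P-1}\in\mathbb R^2$ are chosen in Step 4. We have $\Psi(\cdot,0)=0$ and $\nabla_y\Psi(x_k,0)=\psi_k$, where
$$\psi_k=R\big(\cos(\omega(k-P)\delta),\ \sin(\omega(k-P)\delta)\big)^\top\qquad(k\ge P).$$

Fix $w_0\in C$. Because $m\ge2$, there is $v\ne0$ with $w_0^\top v=0$. Put
$$f(x,y)=\chi(y)\Phi(x)\,e+\Psi(x,y)\,v,$$
and start at $(x_0,0)$. On $\mathcal L$ we have $w_0^\top f=\chi(y)\Phi(x)\le-1$, so $\mathcal L$ is uniformly bounded.

For any direction $(d,d')$,
$$\phi\big(\nabla f(x_k,0)^\top(d,d')\big)\ge-u_k^\top d,$$
with equality when $d'=0$. So the solution of (2) at $(x_k,0)$ is $(u_k,0)$.

The strong curvature condition reads $\sigma\pi_{k+1}\le\sigma\pi_k$, which holds. The decrease condition reads $\Phi(x_k)-\Phi(x_{k+1})\ge\rho\lambda_k\pi_k$. For $k<P$, the left side is $1$ and the right side is $O(\varepsilon)$. For $k\ge P$, the left side is $b\delta$, and the condition follows from (16), $\lambda_k\le\delta$ and $\rho<(1+\sigma)/2$.

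*Step 4: matching the parameter.* At iteration $k\ge1$,
$$
\mathcal H_1=u_k^\top(u_k-u_{k-1}),\qquad
-\mathcal H_2=-\bar{\mathcal H}_2=\sigma\pi_k\|d_{k-1}\|\asymp\varepsilon^2/B_k,\qquad H\asymp\varepsilon^2 .
$$
Also $\|u_k-u_{k-1}\|=o(\varepsilon B_k)$. Indeed, for $k\le P$ this difference is $O(\varepsilon)$ and $B_k\to\infty$. For $k>P$ it is $O(\varepsilon\delta)$ and $B_k=1$.

By (6), the required identity $\beta_k^{\rm HZ}=s_kB_k$ therefore holds for one positive value of $Y_k$, which is of order $\varepsilon B_k$. Now
$$
Y_k^2=\max_{l\in[m]}\big(e_l^2\|u_k-u_{k-1}\|^2+v_l^2\|\psi_k-\psi_{k-1}\|^2\big).
$$
By continuity, that value is attained for a suitable $\|\psi_k-\psi_{k-1}\|\asymp\varepsilon B_k$.

For $k>P$, the required distance does not depend on $k$, since all the inner products involved are invariant under shifts of $t$. The actual distance is $2R\sin(\omega\delta/2)$. This fixes $R\asymp\varepsilon/(\omega\delta)$. Then choose $\psi_{P-1},\dots,\psi_0$ successively at the required distances. They are $O(1)$, because $R=O(1)$ and $\varepsilon B_k=O(\varepsilon\delta^{-1/P})=O(1)$.

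Hence the points $(x_k,0)$, $k\le N$, form an $\varepsilon$-run, and $N\ge T/\delta=\varepsilon^{-1-2/\nu}$.

If $\nu=1$, then $\omega=1$ and $R\asymp1$, so the derivatives of $f$ of each order are uniformly bounded. If $\nu<1$, the first term of $\Psi$ has gradient $O(\varepsilon)$ and Hessian $O(\varepsilon/\delta)$. Its gradient therefore has $\nu$-Hölder constant $O(\varepsilon\delta^{-\nu})=O(1)$. All other terms have uniformly bounded first and second derivatives. ∎

Finally, we show that the exponent in Theorem 4.4 cannot be replaced by a smaller one valid for all $p$. The construction uses changes of the active index.

**Theorem 5.2.** *Let $m=1$ and $q\ge2$, and let $p\ge2q+6$ be even. For every small $\varepsilon$ there is an instance of (SOP) on which Algorithm 1 has an $\varepsilon$-run with strong Wolfe steps and*
$$N\ge c_2\,\varepsilon^{-2-1/q+6/(p+2)}.$$
*The constant $c_2>0$ is independent of $\varepsilon$. The diameter of $\mathcal L$ and the derivatives of the $f^i$ of orders $0,\dots,q+1$ are bounded independently of $\varepsilon$.*

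*Proof.* Write $p=2P+4$, so that $P\ge q+1\ge3$. Fix $\bar\rho\in(\max\{\rho,\frac12\},1)$, and put
$$B=\varepsilon^{-1/(P+3)},\qquad\delta_q=\varepsilon^{1/q},\qquad R=\lfloor1/(20\delta_q)\rfloor .$$
Work in a sufficiently large dimension, with orthonormal vectors $o_1,o_2,\dots$. The run consists of $\lfloor1/(3B^3\varepsilon^2)\rfloor$ legs. Leg $i$ goes from near $o_i$ to near $o_{i+1}$, and the first leg starts at $o_1$ with value $1$.

*Step 1: one leg.* Number the iterates of leg $i$ from $0$, and denote their intended values by $F_j$. Let $v_0$ be the unit vector pointing from $x_0$ to $o_{i+1}$, and complete it to an orthonormal system $v_0,\dots,v_{P+R}$. Put $u_j=\varepsilon v_j$, $d_0=u_0$, and
$$
d_j=u_j+Bd_{j-1}\quad(1\le j\le P),\qquad d_j=u_j+d_{j-1}\quad(P<j\le P+R).
$$
Take $\alpha_j=B^2$ for $j\le P$, and steps of length $\delta_q$ for $P<j<P+R$. Choose the last step so that the length of the leg equals $\|o_{i+1}-x_0\|$. Set $F_{j+1}=F_j-\bar\rho\alpha_j\varepsilon^2$.

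We have $\|d_P\|\sim B^{-3}\ge\varepsilon^{1/2}$ and $\varepsilon\sqrt R\le\varepsilon^{3/4}$. So all unit directions in the leg equal $v_0+o(1)$, and the leg ends within $o(1)$ of $o_{i+1}$. These errors do not accumulate, since each leg is aimed afresh.

The first $P+1$ steps have total length $O(1/B)$. Hence $x_0,\dots,x_{P+R}$ lie within $\frac1{10}$ of $o_i$. Step $P$ has length at least $1/B\ge\delta_q$. The total decrease in the leg is at most
$$\varepsilon^2\big((P+1)B^2+2B^3\big)\le3B^3\varepsilon^2\le3\varepsilon\delta_q .$$
In particular, all intended values of the whole run lie in $[0,1]$.

*Step 2: local functions.* Define linear forms
$$
b_l(w)=\frac{u_l^\top w}{B^2\varepsilon^2}\quad(0\le l\le P),\qquad a_l=b_l-Bb_{l+1}\quad(0\le l<P),\qquad a_{-1}=0 .
$$
Within the leg, $a_l(\alpha_jd_j)$ equals $1$ for $j=l$ and $0$ otherwise. For $0\le j\le P$ put
$$
Q_j(x)=F_j+B^2\varepsilon^2\Big[-b_j+\tfrac12b_j^2+\sum_{l<j}a_l^2+Ba_{j-1}b_j\Big](x-x_j).
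$$
These quadratics have Hessians $O(1)$. Differentiation gives
$$
\nabla Q_j(x_j)=-u_j,\qquad\nabla Q_j(x_{j+1})^\top d_j=0,\qquad\nabla Q_j(x_{j-1})^\top u_j=(B-1)\varepsilon^2\quad(j\ge1).\tag{17}
$$
At $x_l$ with $l<j$, the bracket equals $j-l$. At $x_l$ with $l>j$, it is at least $-\frac12$. Since $\frac12<\bar\rho<1$, we get $Q_j(x_l)>F_l$ for all $l\ne j$.

For the remaining iterates put
$$
Q_{P+1}(x)=F_0+\varepsilon\delta_q+\sum_{j=P+1}^{P+R}\chi\Big(\frac{x-x_j}{\delta_q}\Big)\big[F_j-F_0-\varepsilon\delta_q-u_j^\top(x-x_j)\big].
$$
The supports of the bumps are disjoint, and each contains exactly one iterate. For $1\le s\le q+1$, the derivatives of order $s$ are $O(\varepsilon\delta_q^{1-s})=O(1)$. At $x_j$ with $j>P$, this function has value $F_j$ and gradient $-u_j$. At $x_j$ with $j\le P$, it exceeds $F_j$ and has zero gradient.

*Step 3: gluing.* For $\iota\in\{0,1\}$ and $0\le j\le P+1$, define
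$$
f^{\iota,j}(x)=2+\sum_{i\equiv\iota\ (\mathrm{mod}\ 2)}\chi(x-o_i)\big(Q_j^{(i)}(x)-2\big),
$$
where $Q_j^{(i)}$ belongs to leg $i$. These $p$ functions have the required derivative bounds. They equal $2$ outside the ball of radius $\frac65$, so $\mathcal L$ lies in that ball.

At the $j$-th iterate of leg $i$, the unique active function is the one that agrees locally with $Q^{(i)}_{\min\{j,P+1\}}$. Its gradient is $-u_j$, and $h_j=\varepsilon^2$.

Inside a leg, $\mathcal H_2=\bar{\mathcal H}_2=0$ and $H=\varepsilon^2$. By (17) and orthogonality, $\mathcal H_1=B\varepsilon^2$ for $1\le j\le P$, and $\mathcal H_1=\varepsilon^2$ for $j>P$. So (6) produces the intended directions.

At the start of a new leg, the old active function has zero gradient at the new point, and the new active function has zero gradient at the old point. Hence $\mathcal H_2=0$ and $\mathcal H_1=H=Y^2=\varepsilon^2$. The directions of consecutive legs have inner product $-\frac12+o(1)$, so $\bar{\mathcal H}_2\sim\frac12\varepsilon B^{-3}$. Thus
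$$\beta^{\rm HZ}=1-\mu\bar{\mathcal H}_2/\varepsilon^2<0,$$
and the new leg starts with $d_0=u_0$, as intended.

All steps satisfy the strong Wolfe conditions, since $\mathcal H_2=0$ and $\bar\rho>\rho$. Their number is of order $R/(B^3\varepsilon^2)\asymp\varepsilon^{-2-1/q+3/(P+3)}$, and $3/(P+3)=6/(p+2)$. ∎

## 6 Conclusion

The HZ method of [10] satisfies $\liminf_k\|u_k\|=0$ for all continuously differentiable data whenever its iterates are bounded (Theorem 4.3). Without boundedness it can fail (Example 5.1). For $m\ge2$, its dimension-free worst-case complexity is of exact order $\varepsilon^{-1-2/\nu}$ for $\nu$-Hölder Jacobians, and of exact order $\varepsilon^{-3}$ under any higher smoothness (Theorems 4.2 and 5.1). For $m=1$, higher smoothness lowers the exponent to $2+1/q$, which is the best exponent valid for all $p$ (Theorems 4.4 and 5.2). The damped variant achieves this exponent for every cone.

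As in [10], the results concern the measure $\|u_k\|$. This measure can be discontinuous in $x$, so they do not assert that accumulation points are stationary. The exact exponent for $m=1$ with a fixed $p$, and the worst case in a fixed dimension $n$, are not settled here.
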